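\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\bf Shortest confidence bands for circular likelihood regression when validity does not rely on smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies confidence bands for regression with a circular covariate, when the response follows a known parametric model whose parameters are arbitrary measurable functions of the covariate. The circle is divided into $N$ sectors. With a given probability, and for every sample size $n$, a band must cover the target on a fraction $1-\alpha$ of each sector, in all sectors at once. Letting $N\to\infty$ with $N\log N/n\to0$, we characterize the continuous models in which such bands of intervals can shrink at every level. For smooth models whose members are quadratically separated from their mixtures, and $\alpha<1/3$, we find the shortest average length. It has order $(N\log N/n)^{1/4}$, and its constant is obtained exactly, with nuisance functions allowed. One randomized band attains it whenever the design density is continuous and positive and the true curve is H\"older with exponent above $1/2$. The constant involves an information quantity that is not determined by the derivatives of the likelihood, and a critical value that is half of Bonferroni's. Poisson responses, normal responses with known variance and gamma responses with known shape are covered.
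\end{abstract}

\section{Introduction}

Directions, phases and times of day are covariates that take values on a circle. Their effect on a response is often estimated by kernel methods, such as the local sine-polynomial fit of Di Marzio et al.\ (2009). Alonso-Pena, Gijbels and Crujeiras (2022) extended this approach to responses that follow an arbitrary known parametric model, by maximizing a local likelihood. They obtained pointwise confidence intervals, with the bias estimated from higher derivatives of the target, and pointed to simultaneous bands as a further step.

Simultaneous bands for local likelihood estimators are available on the line under smoothness assumptions (Claeskens and Van Keilegom, 2003). These assumptions cannot be confirmed from the data, and the length of a band is dictated by the smoothness assumed (Low, 1997; Genovese and Wasserman, 2008). Some adaptation becomes possible if the band may miss a small fraction of the curve (Wahba, 1983; Cai et al., 2014), but the adaptive bands of Cai et al.\ still need a minimal smoothness. Delong et al.\ (2025) use a known ordering of the means instead. With no assumption on the curve and a continuous covariate, Barber (2020) proved that intervals for a binary regression function do not shrink, and found their limiting length. Lee and Barber (2021) extended the impossibility to bounded responses of unknown distribution; see also Angelopoulos et al.\ (2024, Ch.~11). On the other hand, for normal errors with known variance there are honest $L^2$ confidence balls of radius $n^{-1/4}$ (Li, 1989; Baraud, 2004), and Chebyshev's inequality turns a ball into a band with average coverage.

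We ask how far the one structural assumption of local likelihood regression, a known model for the response, can replace smoothness. Average coverage over the whole circle is a weak guarantee, because all the errors may occur in the one direction of interest. Coverage at every point is unattainable, because the curve can be changed on a null set. We therefore require coverage of a fraction $1-\alpha$ of \emph{every} one of $N$ sectors, simultaneously. The sectors may be narrow: it is enough that the number of observations in each grows faster than $\log N$.

Theorem~\ref{th:shrink} shows that, in any model continuous in total variation, such bands of intervals can shrink at every level exactly when mixtures of the model cannot imitate one of its members while changing the target. The main result, Theorem~\ref{th:main}, concerns smooth models that satisfy a quadratic form of this condition. For $\alpha<1/3$, the shortest average length is asymptotically the average over the design of
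\begin{equation}\label{eq:intro}
\frac43\left(\frac{\log N}{2\,m(\theta)\,\alpha^2\,\tau^2(g(\theta))}\right)^{1/4},
\end{equation}
where $g$ is the true curve, $m(\theta)$ is the expected number of observations in a sector at $\theta$, and $\tau$ is defined in Section~\ref{sec:length}. For a continuous positive design density, the lower bound holds at each continuous $g$. A single randomized band attains it at each $g$ that is H\"older with exponent above $1/2$. The validity of this band needs no assumption on $g$ or on the design.

Two features of \eqref{eq:intro} deserve attention. First, $\tau$ is the value of a convex program over the whole model, and two models with identical likelihoods near the true value may have different $\tau$. Second, a Bonferroni correction would put $2\log N$ in place of $(\log N)/2$. It is not optimal, although the sectors contain disjoint sets of observations. To our knowledge, neither the characterization nor the constant has appeared before, and the constant is new even for normal responses.

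Several tools come from earlier work. Coverage conditional on the sample and on a cell of a partition is familiar in conformal prediction (Vovk, 2012). Hiding a mixture in a rapidly varying curve, and randomizing the intervals, follow Barber (2020). Armstrong et al.\ (2022) control average coverage through moments of the bias. The detection of mixing by second derivatives of the density goes back to Neyman and Scott (1966), and its convex geometry is developed by Lindsay (1995). Our lower bound uses the sparse alternatives of Ingster (1997) and Donoho and Jin (2004). Shortening a confidence set at favourable parameter values, while keeping it valid at all others, is an idea of Pratt (1961).

Section~\ref{sec:bands} defines the bands and determines when they can shrink. Section~\ref{sec:length} gives their optimal length and treats particular models. The optimal band is constructed in Section~\ref{sec:construction}, and Section~\ref{sec:discussion} contains a discussion. The proofs are in the appendices.

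\section{Confidence bands for circular regression}\label{sec:bands}

Let $\{P_a:a\in A\}$ be a known model on a Polish space, with $A\subset\R^k$ open and with densities $p_a$ relative to a $\sigma$-finite measure $\nu$. We assume throughout that $a\mapsto p_a$ is continuous in $L^1(\nu)$. Expectation under $P_a$ is written $\E_a$, and the norm of $L^2(P_a)$ is $\|\cdot\|_a$. We observe independent copies $(\Theta_i,Y_i)$, $i=1,\dots,n$, of a pair with
\[
\Theta\sim F,\qquad [Y\mid\Theta=\theta]\sim P_{g(\theta)},
\]
where $F$ is a distribution on the circle $\T$ and $g=(g_1,\dots,g_k):\T\to A$ is measurable. The characteristic of interest is $g_1$. The other coordinates, if any, are nuisance functions.

A \emph{band} assigns a set $C(\theta,\xi)\subset\R$ to each $(\theta,\xi)\in\T\times[0,1]$, as a jointly measurable function of the sample. The argument $\xi$ is a uniform variable drawn when the band is evaluated, and a nonrandomized band ignores it. Divide $\T$ into arcs $I_1,\dots,I_N$ of length $2\pi/N$, called sectors. For a new pair $(\Theta,\xi)$, and with the sample held fixed, put
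\[
M_j=\PP\{g_1(\Theta)\notin C(\Theta,\xi)\mid\Theta\in I_j\},\qquad
L_j=\E\{|C(\Theta,\xi)|\mid\Theta\in I_j\},
\]
where $|C|$ is Lebesgue measure. Sectors with $F(I_j)=0$ are ignored. The average length is $L=\sum_jF(I_j)L_j$. Given $\alpha,\beta\in(0,1)$, the band is \emph{valid} if
\begin{equation}\label{eq:valid}
\PP\Big(\max_{j}M_j\le\alpha\Big)\ge1-\beta\quad\text{for every $F$ and every measurable $g$.}
\end{equation}

Lengths will be evaluated at \emph{regular pairs} $(F,g)$, meaning that $F$ has a continuous positive density $f$ and that $g$ is continuous. In asymptotic statements $N=N_n$ satisfies
\begin{equation}\label{eq:N}
N\to\infty,\qquad \varepsilon_n=\left(\frac{N\log N}{n}\right)^{1/4}\to0 .
\end{equation}

For a probability measure $G$ on $A$, write $p_G=\int p_a\,G(da)$. We call $u\in A$ \emph{separated} if $p_{G_i}\to p_u$ in $L^1(\nu)$ implies $G_i\{a:|a_1-u_1|>r\}\to0$ for every $r>0$.

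\begin{theorem}\label{th:shrink}
\begin{itemize}
\item[a)] Suppose that every $u\in A$ is separated and that \eqref{eq:N} holds. For all $\alpha,\beta$ there are valid nonrandomized bands of intervals whose maximal length tends to zero in probability at every regular pair.
\item[b)] Suppose that $u$ is not separated. There are $\alpha_0,c>0$ such that, for $\alpha<\alpha_0$ and all $\beta,n,N$, every valid band of intervals satisfies $\PP(L\le c)\le\beta$ when $g\equiv u$ and $F$ has no atoms.
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{ap:shrink}.

\section{Asymptotic length of the shortest band}\label{sec:length}

The exact length will be obtained under the following conditions on the model.
\begin{itemize}
\item[C1.] The densities are positive. For each $u$, the map $a\mapsto p_a/p_u$ is twice continuously differentiable from a neighbourhood of $u$ into $L^2(P_u)$, and the Fisher information at $u$ is nonsingular.
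\item[C2.] For each $u$ there is a bounded statistic $T^*$ with $\E_uT^*=0$ and $\E_aT^*\ge\min\{|a-u|^2,1\}$ for all $a\in A$.
\end{itemize}
Condition C2 implies that every point is separated. Let $e_1=(1,0,\dots,0)^\top$. We define $\tau(u)$ as the supremum of the numbers $c\ge0$ for which some bounded statistic $T$ satisfies
\begin{equation}\label{eq:tau}
\E_uT=0,\quad \|T\|_u\le1,\quad \E_aT\ge0\ \ \text{for all }a\in A,\quad
\tfrac12\nabla_a^2\,\E_aT\big|_{a=u}\succeq c\,e_1e_1^\top .
\end{equation}
Such a statistic responds to the squared error in the first coordinate, and no other parameter value can cancel that response. By C2 and the Cauchy--Schwarz inequality, $0<\tau(u)<\infty$.

The dual description of $\tau$ has the form of a L\'evy--Khintchine formula, with a diffusion, a drift and jumps in the parameter space. Let $\mathcal H$ be the closed convex hull of $\{p_a:a\in A\}$ in $L^1(\nu)$.

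\begin{prop}\label{prop:dual}
Under C1 and C2, $\tau$ is lower semicontinuous, and $\tau(u)$ is the infimum of $\|s\|_u$ over all functions of the form
\begin{equation}\label{eq:dual}
s=\frac{\frac12\tr(\Sigma\,\nabla^2p_u)+b^\top\nabla p_u+\lambda(\bar p-p_u)}{p_u},
\end{equation}
with $\Sigma\succeq0$, $\Sigma_{11}=1$, $b\in\R^k$, $\lambda\ge0$ and $\bar p\in\mathcal H$.
\end{prop}

The proof is given in Appendix~\ref{ap:dual}. For a regular pair, define
\[
t^*(\theta)=\big\{4\pi f(\theta)\,\alpha^2\,\tau^2(g(\theta))\big\}^{-1/4},\qquad
L_n^*=\frac43\,\varepsilon_n\int_\T t^*\,dF .
\]
This is the average of \eqref{eq:intro} with $m(\theta)=2\pi nf(\theta)/N$. The function $t^*$ is bounded, since $\tau\circ g$ is positive and lower semicontinuous on a compact set.

\begin{theorem}\label{th:main}
Assume C1, C2 and \eqref{eq:N}, and let $0<\alpha<1/3$ and $0<\beta<1$.
\begin{itemize}
\item[a)] For every sequence of valid bands, every regular pair and every $\zeta>0$,
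\[
\limsup_{n\to\infty}\PP\{L\le(1-\zeta)L_n^*\}\le\beta .
\]
\item[b)] There is a sequence of valid bands of intervals, depending only on the model, $\alpha$, $\beta$ and $N$, such that
\[
\PP\{L\le(1+\zeta)L_n^*\}\to1
\]
for every $\zeta>0$ and every regular pair in which $g$ is H\"older with some exponent above $1/2$.
\end{itemize}
\end{theorem}

The two parts are proved in Appendices~\ref{ap:lower} and~\ref{ap:upper}.

\begin{remark}
Part a) covers arbitrary measurable sets $C(\theta,\xi)$, and it remains true when $F$ is known. The band in part b) is randomized. Setting $\xi=1$ in it gives a valid nonrandomized band that is $3/2$ times as long.
\end{remark}

\subsection{Particular cases: exponential \& location families}

\begin{prop}\label{prop:cases}
Consider a full minimal exponential family with sufficient statistic $X\in\R^k$ and open natural parameter space. Let the natural parameter $\vartheta(a)$ be a $C^2$ diffeomorphism from $A$ onto that space.
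\begin{itemize}
\item[a)] If $X$ falls in the interior of its convex support with positive probability, then C1 and C2 hold.
\item[b)] Let $k=1$. If the support of $X$ has two points, no $u$ is separated. Otherwise C1 and C2 hold and, with $\kappa_r$ the cumulants of $X$ under $P_u$,
\[
\tau(u)=\tfrac12\,\vartheta'(u)^2\big(\kappa_4+2\kappa_2^2-\kappa_3^2/\kappa_2\big)^{1/2}.
\]
\end{itemize}
In addition, every location family on $\R$ satisfies C2.
\end{prop}

The proof is given in Appendix~\ref{ap:cases}. The hypothesis in a) says that the maximum likelihood estimator from a single observation exists with positive probability (Barndorff-Nielsen, 1978, Ch.~9). Table~\ref{tab} lists $\tau$ for some common models.

\begin{table}[h]
\centering
\caption{Values of $\tau$.}\label{tab}
\begin{tabular}{lll}
Model & Target & $\tau$\\ \hline
Normal, known variance $\sigma^2$ & mean & $1/(\sqrt2\,\sigma^2)$\\
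Poisson, mean $\mu$ & $\log\mu$ & $\mu/\sqrt2$\\
Gamma, mean $\mu$, known shape $r$ & $\log\mu$ & $\{r(r+1)/2\}^{1/2}$\\
Binomial, $r\ge2$ trials, probability $p$ & $\operatorname{logit}p$ & $p(1-p)\{r(r-1)/2\}^{1/2}$
\end{tabular}
\end{table}

Bernoulli responses fall under Theorem~\ref{th:shrink}\,b). So does the mean of a normal response with unknown variance, since a normal law is a location mixture of narrower normal laws. The same holds for the mean of a gamma response with unknown shape, since a gamma variable is the product of a beta variable and an independent gamma variable of larger shape.

\begin{remark}
The jumps in \eqref{eq:dual} cannot be omitted in general. Let $\nu$ be uniform on four points, let $h=(h_1,h_2,h_3)^\top$ be orthonormal and centred under $\nu$, and let $p_a=1+c(a)^\top h$ for $|a|<1$. Here $c$ is a smooth embedding of $[-1,1]$ into a small sphere, with $c(0)=0$. The tangent planes of the sphere give C2, and
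\[
\tau(0)=\max\{x^\top c''(0)/2:\ |x|\le1,\ x^\top c(a)\ge0\text{ for all }a\}.
\]
Suppose that near $0$ the curve follows, at constant speed, a circle that is not a great circle. If it stays on that circle, then $\tau(0)=|c''(0)|/2$. If it later visits a point of the sphere with $c''(0)^\top c(a)<0$, then $\tau(0)$ is strictly smaller. The two models coincide near $a=0$.
\end{remark}

\section{Construction of the band}\label{sec:construction}

The first $n_1=\lceil n/\log(n+2)\rceil$ observations give a pilot estimator $\hat g$, which we take to be piecewise continuous. The remaining observations are used to bound its error in each sector, by means of the following statistics.

\begin{lemma}\label{lem:stat}
Assume C1 and C2, and let $\sigma>1/\tau(u)$. There are an open set $O\ni u$, constants $B,K,\rho>0$ and jointly measurable statistics $T_v$, $v\in O$, such that $|T_v|\le B$ and
\begin{align}
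\min\{(a_1-v_1)^2,\rho^2\}\le\E_aT_v&\le K|a-v|^2&&\text{for all }a\in A,\label{eq:mean}\\
\E_aT_v^2&\le\sigma^2&&\text{if }|a-v|\le\rho .\label{eq:var}
\end{align}
\end{lemma}

The proof is given in Appendix~\ref{ap:dual}. For each rational $\sigma>0$, countably many of these sets $O$ cover $\{\tau>1/\sigma\}$. Combine each of them with each rational $\eta\in(0,1)$, and number the resulting systems $(\sigma,O,T_\cdot,B,K,\rho,\eta)$ by $\ell=1,2,\dots$. System $\ell$ is given the level $\gamma=2^{-\ell}\beta/3$.

\subsection{Bounding the error in each sector}

Fix a system. Let $m_j$ be the number of remaining observations in $I_j$. Call $I_j$ \emph{eligible} if $m_j\ge1$ and $\hat g(I_j)\subset O$. For an eligible sector put
\[
\bar S_j=\frac1{m_j}\sum_{i>n_1:\ \Theta_i\in I_j}T_{\hat g(\Theta_i)}(Y_i),\qquad
w_j=\sigma\left(\frac{2\log N}{m_j}\right)^{1/2}.
\]
Let $D_j$ be the mean of $\bar S_j$ given the pilot sample and the sector labels of the other observations. By \eqref{eq:mean},
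\begin{equation}\label{eq:D}
D_j\ge\E\big[\min\{(\hat g_1-g_1)^2(\Theta),\rho^2\}\mid\Theta\in I_j\big].
\end{equation}

A Bonferroni bound for $D_j$ adds about $w_j$ to $\bar S_j$. This margin can be halved. If $D_j$ is clearly above $w_j/2$, then $\bar S_j$ is much more likely to exceed $w_j$ than to fall near zero. Hence, if there are enough such sectors for one of them to fall near zero, another one will exceed $w_j$ and reveal the problem. The next lemma, proved in Appendix~\ref{ap:upper}, makes the comparison precise.

\begin{lemma}\label{lem:mid}
Given $B,\sigma>0$ and $\eta,\gamma\in(0,1)$, there is $N_0\ge1/\gamma$ with the following property. Let $N\ge N_0$, $m\ge N_0\log N$ and $w=\sigma(2\log N/m)^{1/2}$. If $\bar S$ is the average of $m$ independent, identically distributed variables with values in $[-B,B]$ and mean $D\ge(\frac12+2\eta)w$, then
\[
\PP(\bar S\le\eta w)\le\gamma\,\PP\{\bar S>(1+\eta)w\}+N^{-2}.
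\]
\end{lemma}

We say that the system raises an \emph{alarm} if $\bar S_j>(1+\eta)w_j$ in some eligible sector. For an eligible sector, set
\begin{equation}\label{eq:short}
U_j=(\tfrac12+2\eta)\,w_j
\end{equation}
if there is no alarm, $\bar S_j\le\eta w_j$, $N\ge N_0$ and $m_j\ge N_0\log N$. Otherwise set
\begin{equation}\label{eq:hoef}
U_j=\bar S_j+B\{2\log(N/\gamma)/m_j\}^{1/2}.
\end{equation}

\subsection{The band}

Let $R_j^{(\ell)}=\{\max(U_j,0)/\alpha\}^{1/2}$ if $I_j$ is eligible for system $\ell$ and this number is at most $\rho$. Otherwise let $R_j^{(\ell)}=\infty$. With $R_j=\min_{\ell\le n}R_j^{(\ell)}$, the band is
\begin{equation}\label{eq:band}
C(\theta,\xi)=\big[\hat g_1(\theta)-R_j\sqrt\xi,\ \hat g_1(\theta)+R_j\sqrt\xi\big],\qquad\theta\in I_j,
\end{equation}
read as $\R$ when $R_j=\infty$. Its length in sector $j$ is $L_j=4R_j/3$.

\begin{prop}\label{prop:band}
Assume C1 and C2. The band \eqref{eq:band} is valid for all $n$ and $N$ and for every pilot. If \eqref{eq:N} holds, $(F,g)$ is regular and
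\begin{equation}\label{eq:pilot}
\sup_\theta|\hat g(\theta)-g(\theta)|=o_P(\varepsilon_n),
\end{equation}
then $L\le\{1+o_P(1)\}L_n^*$.
\end{prop}

The proof is given in Appendix~\ref{ap:upper}, together with a pilot that satisfies \eqref{eq:pilot} under the hypotheses of Theorem~\ref{th:main}\,b). Any circular local likelihood estimator may also serve as the pilot, with its concentration chosen from the pilot sample by any rule. The band is then valid, and it is asymptotically shortest (for $\alpha<1/3$) whenever the uniform error of that estimator is $O_P(n^{-1/4})$.

\section{Discussion}\label{sec:discussion}

A known model for the response can replace smoothness as the basis for a confidence band, provided its members can be told apart from their mixtures. Theorem~\ref{th:main} gives the exact cost. The cost is high: the optimal length is of larger order than $n^{-1/4}$, whereas the usual local linear intervals have length of order $n^{-2/5}$. The gap measures how much of the precision of those intervals comes from the smoothness assumption.

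The results have some limitations. Validity relies on the model for the response being correct. The band of Section~\ref{sec:construction} is designed to attain the asymptotic constant, and $N_0$ is not explicit. Using \eqref{eq:hoef} alone avoids $N_0$ and keeps the optimal order, with a larger constant. We have not studied either version numerically.

Two questions remain open. For models that are separated but fail C1 or C2, we prove that bands shrink but do not find their rate. For curves too rough to be estimated with the accuracy \eqref{eq:pilot}, the band is still valid, but the lower bound need not be attained.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Alonso-Pena, M., Gijbels, I. and Crujeiras, R. M. (2022). A general framework for circular local likelihood regression. arXiv:2211.10121.

Angelopoulos, A. N., Barber, R. F. and Bates, S. (2024). \emph{Theoretical Foundations of Conformal Prediction}. arXiv:2411.11824.

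Armstrong, T. B., Koles\'ar, M. and Plagborg-M{\o}ller, M. (2022). Robust empirical Bayes confidence intervals. \emph{Econometrica}, 90:2567--2602.

Baraud, Y. (2004). Confidence balls in Gaussian regression. \emph{Ann. Statist.}, 32:528--551.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? \emph{Electron. J. Stat.}, 14:3487--3524.

Barndorff-Nielsen, O. (1978). \emph{Information and Exponential Families in Statistical Theory}. Wiley.

Cai, T. T., Low, M. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. \emph{J. Amer. Statist. Assoc.}, 109:1054--1070.

Claeskens, G. and Van Keilegom, I. (2003). Bootstrap confidence bands for regression curves and their derivatives. \emph{Ann. Statist.}, 31:1852--1884.

Delong, \L., Gatti, S. and W\"uthrich, M. V. (2025). Calibration bands for mean estimates within the exponential dispersion family. arXiv:2503.18896.

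Di Marzio, M., Panzera, A. and Taylor, C. C. (2009). Local polynomial regression for circular predictors. \emph{Statist. Probab. Lett.}, 79:2066--2075.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.}, 32:962--994.

Genovese, C. and Wasserman, L. (2008). Adaptive confidence bands. \emph{Ann. Statist.}, 36:875--905.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.}, 6:47--69.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. \emph{J. R. Stat. Soc. B}, 70:461--493.

Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.

Lee, Y. and Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. arXiv:2105.14075.

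Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Ann. Statist.}, 17:1001--1008.

Lindsay, B. G. (1995). \emph{Mixture Models: Theory, Geometry and Applications}. IMS.

Low, M. G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.}, 25:2547--2554.

Neyman, J. and Scott, E. L. (1966). On the use of $C(\alpha)$ optimal tests of composite hypotheses. \emph{Bull. Int. Statist. Inst.}, 41:477--497.

Pratt, J. W. (1961). Length of confidence intervals. \emph{J. Amer. Statist. Assoc.}, 56:549--567.

Shaked, M. (1980). On mixtures from exponential families. \emph{J. R. Stat. Soc. B}, 42:192--198.

Stout, W. F. (1974). \emph{Almost Sure Convergence}. Academic Press.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. \emph{Proc. Asian Conf. Mach. Learn.}, 475--490.

Wahba, G. (1983). Bayesian ``confidence intervals'' for the cross-validated smoothing spline. \emph{J. R. Stat. Soc. B}, 45:133--150.

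\endgroup

\appendix

\section{Proof of Theorem~\ref{th:shrink}}\label{ap:shrink}

Both lower bounds use the following variant of Lemma~1 of Barber (2020).

\begin{lemma}\label{lem:hide}
Let $F$ have no atoms. Let $G_\theta$ be measures on $A$ of mass at most one and let $\bar p_\theta\in\mathcal H$, both measurable in $\theta$. Let $Q$ be the law of $(\Theta,Y)$ when $\Theta\sim F$ and $Y$ has conditional density
\[
\int p_a\,G_\theta(da)+\{1-G_\theta(A)\}\,\bar p_\theta .
\]
With the sample held fixed, put $M_j(G)=\E[G_\Theta\{a:a_1\notin C(\Theta,\xi)\}\mid\Theta\in I_j]$. Then every valid band satisfies $Q^n\{\max_jM_j(G)>\alpha\}\le\beta$.
\end{lemma}

\begin{proof}
Fix a sequence of finite mixtures that is dense in $\mathcal H$. Replace $\bar p_\theta$ by the first one within distance $\zeta$, and add its mixing measure, multiplied by $1-G_\theta(A)$, to $G_\theta$. This changes $Q^n$ by at most $n\zeta$ in total variation and does not decrease $M_j(G)$. As $\zeta$ is arbitrary, we may assume that $G_\theta(A)=1$. Then $G_\theta$ is the law of $\Gamma(\theta,V)$ for a measurable map $\Gamma$ and a uniform variable $V$.

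Split $\T$ into $H$ cells of equal $F$-mass. Take independent uniform variables $V_1,\dots,V_H$ and $V_1',\dots,V_n'$. Draw $\Theta_i$ from $F$ and $Y_i$ from $P_{\Gamma(\Theta_i,V_i')}$, so that the sample has law $Q^n$. Put $g^\circ(\theta)=\Gamma(\theta,V_l)$ on cell $l$. Define $g^\dagger$ in the same way, but with $V_i'$ in place of $V_l$ when $\Theta_i$ is the first covariate in cell $l$.

The function $g^\dagger$ is independent of the covariates. If no two covariates share a cell, each $Y_i$ has been drawn from $P_{g^\dagger(\Theta_i)}$. Validity therefore gives
\[
\PP\{\max_jM_j(g^\dagger)>\alpha\}\le\beta+n^2/H,
\]
where $M_j(g^\dagger)$ is $M_j$ computed for the curve $g^\dagger$. Next, $|M_j(g^\dagger)-M_j(g^\circ)|\le n/\{HF(I_j)\}$. Given the sample, $M_j(g^\circ)$ is a sum of $H$ independent terms, with mean $M_j(G)$ and variance at most $1/\{HF(I_j)^2\}$. Letting $H\to\infty$ shows that $Q^n\{\max_jM_j(G)>\alpha+\zeta\}\le\beta$ for every $\zeta>0$, and the lemma follows.
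\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:shrink}\,b)]
There are $r,\eta>0$ and measures $G_i$ with $p_{G_i}\to p_u$ and $G_i(|a_1-u_1|>r)\ge\eta$. Put $G_i'=(\delta_u+G_i)/2$. An interval of length at most $r$ either omits $u_1$ or lies in $[u_1-r,u_1+r]$. In both cases it misses $G_i'$-mass at least $\eta/2$.

If $L\le r/2$, then $|C(\Theta,\xi)|\le r$ with probability at least $1/2$ over $(\Theta,\xi)$, so $\max_jM_j(G_i')\ge\eta/4$. For $\alpha<\eta/4$, Lemma~\ref{lem:hide} gives $(F\otimes P_{G_i'})^n(L\le r/2)\le\beta$. Now let $i\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:shrink}\,a)]
Fix $u$ and $r>0$, and let $h(a)=1\{|a_1-u_1|>r\}$. Since $u$ is separated, there is $\lambda$ such that $\int h\,dG\le\alpha/4+\lambda\|p_G-p_u\|_{L^1}$ for all $G$. Thus the convex set $\{(p_G-p_u,\int h\,dG)\}$ in $L^1(\nu)\times\R$ is disjoint from the open convex set $\{(x,z):z>\alpha/4+\lambda\|x\|_{L^1}\}$. A separating hyperplane cannot be vertical, so it is the graph of a continuous affine function. This gives a bounded $T$ with
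\[
\E_aT\ge h(a)\quad\text{for all }a,\qquad \E_uT\le\alpha/4 .
\]

For each $r=1,1/2,1/3,\dots$, countably many of the open sets $\{a:\E_aT<\alpha/2\}$ cover $A$. List all the resulting statistics as $T_\ell$, with bounds $B_\ell$ and intervals $J_\ell=[u_1-r,u_1+r]$. In a sector with $m_j\ge1$ observations, accept $\ell$ if the sector average of $T_\ell$ plus $B_\ell\{2\log(2^\ell N/\beta)/m_j\}^{1/2}$ is at most $\alpha$. Report the shortest accepted $J_\ell$ with $\ell\le n$, or $\R$ if there is none. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ every accepted pair has $\E\{T_\ell(Y)\mid\Theta\in I_j\}\le\alpha$. Hence the band is valid.

Now take a regular pair and fix $r$. Finitely many of the open sets cover $g(\T)$, and for large $n$ each $g(I_j)$ lies in one of them. Since $n/(N\log N)\to\infty$, Chernoff's inequality gives
\begin{equation}\label{eq:counts}
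\max_j\left|\frac{m_j}{nF(I_j)}-1\right|=o_P(1).
\end{equation}
By Hoeffding's inequality, with probability tending to one every sector accepts an interval of length $2r$.
\end{proof}

\section{Proofs of Lemma~\ref{lem:stat} and Proposition~\ref{prop:dual}}\label{ap:dual}

Under C1 the map $a\mapsto p_a$ is $C^2$ into $L^1(\nu)$, so $\E_aT$ is $C^2$ in $a$ for bounded $T$.

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
Take a statistic satisfying \eqref{eq:tau} with $c>1/\sigma$, divide it by $c$, and add $\zeta T^*$ for a small $\zeta>0$. The result is a bounded $T$ with $\|T\|_u<\sigma$ whose mean $\phi(a)=\E_aT$ satisfies
\[
\phi(u)=0,\qquad\phi(a)\ge\zeta\min\{|a-u|^2,1\},\qquad
\tfrac12\nabla^2\phi(u)\succeq e_1e_1^\top+\zeta\,\mathrm{Id}.
\]
Truncating the score at $u$ gives a bounded vector $S$ such that $\Psi(a)=\E_aS$ has an invertible Jacobian at $u$. For $v$ near $u$ put
\[
T_v=T-\phi(v)-D\phi(v)\,D\Psi(v)^{-1}\{S-\Psi(v)\},\qquad\phi_v(a)=\E_aT_v .
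\]
Then $\phi_v(v)=0$ and $D\phi_v(v)=0$. Since $D\phi(u)=0$, we also have $T_v\to T$ uniformly as $v\to u$.

Choose a closed ball in $A$, with centre $u$ and radius $r\le1$, on which $\frac12\nabla^2\phi\succeq e_1e_1^\top+(\zeta/2)\mathrm{Id}$. For $v$ close enough to $u$, the matrix $\frac12\nabla^2\phi_v$ is bounded and dominates $e_1e_1^\top$ on this ball. Taylor's formula then gives \eqref{eq:mean} in the ball. Outside it, $\zeta r^2/2\le\phi_v\le B$ and $|a-v|\ge r/2$, which gives \eqref{eq:mean} for $\rho^2\le\zeta r^2/2$ and $K$ large. Finally, $\E_aT_v^2\to\|T\|_u^2<\sigma^2$ as $(a,v)\to(u,u)$, so \eqref{eq:var} holds after decreasing $O$ and $\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
In Lemma~\ref{lem:stat}, the statistic $T_v/\sigma$ shows that $\tau(v)\ge1/\sigma$ on $O$. Hence $\tau$ is lower semicontinuous.

If $T$ satisfies \eqref{eq:tau}, then $\int T\nabla p_u\,d\nu=0$, and $\int T\bar p\,d\nu\ge0$ for $\bar p\in\mathcal H$. Every $s$ of the form \eqref{eq:dual} therefore has $\|s\|_u\ge\E_u(Ts)\ge c$. So the infimum is at least $\tau(u)$.

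For the converse, let $\mathcal K$ be the convex set of functions
\[
\tfrac12\tr(\Sigma\nabla^2p_u)+\int(p_a-p_u)\,\Pi(da),
\]
where $\Sigma\succeq0$, $\Sigma_{11}=1$ and $\Pi$ is a finite measure with finite support. Let $\mathcal B=\{sp_u:\E_us=0,\ \|s\|_u\le\tau(u)\}$, which is convex and weakly compact in $L^1(\nu)$.

Suppose that $\mathcal B$ does not meet the closure of $\mathcal K$. Strict separation gives a bounded $T$, which we centre under $P_u$, with
\[
\tau(u)\|T\|_u<c:=\inf_{x\in\mathcal K}\int Tx\,d\nu .
\]
Scaling $\Pi$ shows that $\E_aT\ge0$ for all $a$. Taking $\Pi=0$ and $\Sigma=zz^\top/z_1^2$ shows that $\frac12\nabla^2_a\E_aT|_{a=u}\succeq c\,e_1e_1^\top$. As $c>0$, we have $\|T\|_u>0$, and $T/\|T\|_u$ contradicts the definition of $\tau(u)$.

Thus some $s_0p_u\in\mathcal B$ is the $L^1$ limit of elements of $\mathcal K$, with parameters $(\Sigma_i,\Pi_i)$. Integrating them against $T^*$ gives
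\[
\tr\Sigma_i+\int\min\{|a-u|^2,1\}\,\Pi_i(da)\le K_0
\]
for a constant $K_0$. Fix a small $r\le1$. On $|a-u|\le r$, expand $p_a/p_u$ to second order. By C1 the remainder has norm at most $\omega(r)|a-u|^2$, where $\omega(r)\to0$ as $r\to0$. Collecting terms,
\[
s_0p_u=\tfrac12\tr(\Sigma_i'\nabla^2p_u)+b_i^\top\nabla p_u+\lambda_i(\bar p_i-p_u)+x_ip_u+o(1)\quad\text{in }L^1(\nu).
\]
Here the matrices $\Sigma_i'\succeq\Sigma_i$ are bounded, $\lambda_i=\Pi_i(|a-u|>r)\le K_0/r^2$, $\bar p_i\in\mathcal H$ and $\|x_i\|_u\le K_0\,\omega(r)$. The vectors $b_i$ are bounded, because all other terms are bounded in $L^1(\nu)$ and the components of $\nabla p_u$ are linearly independent.

Pass to a subsequence along which $\Sigma_i',b_i,\lambda_i$ converge to $\Sigma',b,\lambda$ and $x_i$ converges weakly to $x$ in $L^2(P_u)$. Then $\lambda_i\bar p_i$ converges weakly in $L^1(\nu)$. Its limit is $\lambda\bar p$ for some $\bar p\in\mathcal H$, since $\mathcal H$ is weakly closed. Consequently $(s_0-x)/\Sigma_{11}'$ has the form \eqref{eq:dual}. As $\Sigma_{11}'\ge1$, its norm is at most $\tau(u)+K_0\,\omega(r)$. Let $r\to0$.
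\end{proof}

\section{Proof of Theorem~\ref{th:main}\,a)}\label{ap:lower}

Fix a small $\eta>0$, and put $t=(1-\eta)t^*$ and $\varepsilon=\varepsilon_n$.

\paragraph{Step 1: a mixture close to the true law.}
By Proposition~\ref{prop:dual}, for each $\theta$ there is a quadruple $(\Sigma,b,\lambda,\bar p)$ whose function $s$ at $u=g(\theta)$ has $\|s\|_u\le(1+\eta)\tau(u)$. The quadruples range over a Polish space, and by Fatou's lemma $\|s\|_{g(\theta)}$ is lower semicontinuous in $(\theta,\Sigma,b,\lambda,\bar p)$. The admissible choices therefore form a Borel set with nonempty sections. By the Jankov--von Neumann theorem (Kechris, 1995, Theorem 18.1), such a set has a universally measurable selection. We fix one, which is Borel outside an $F$-null set.

Let $V_0$ and the coordinates of $V\in\R^k$ be independent and uniform on $[-\sqrt3,\sqrt3]$. The vector
\[
Z=\Sigma e_1V_0+(\Sigma-\Sigma e_1e_1^\top\Sigma)^{1/2}V
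\]
is bounded and centred, has covariance $\Sigma$, and satisfies $Z_1=V_0$. With $h=\varepsilon t(\theta)/\sqrt3$, define
\begin{equation}\label{eq:q}
q_\theta=(1-3\alpha-3\alpha h^2\lambda)\,p_u+3\alpha\,\E\,p_{u+hZ+h^2b}+3\alpha h^2\lambda\,\bar p .
\end{equation}
For fixed $\theta$ and large $n$, this is a density of the kind in Lemma~\ref{lem:hide}, and
\begin{equation}\label{eq:below}
q_\theta/p_u\ge(1-3\alpha)/2 .
\end{equation}
By C1, $q_\theta/p_u-1=\alpha t^2\varepsilon^2\{s+o(1)\}$ in $L^2(P_u)$. Write
\[
\chi(\theta)=\|q_\theta/p_u-1\|_u^2,\qquad \mathrm{KL}(\theta)=\E_u\log(p_u/q_\theta).
\]
The function $\{x-\log(1+x)\}/x^2$ is bounded on the range allowed by \eqref{eq:below} and tends to $1/2$ as $x\to0$. Hence both $\chi/\varepsilon^4$ and $2\,\mathrm{KL}/\varepsilon^4$ converge to
\[
\alpha^2t^4\|s\|_u^2\le\frac{(1-\eta)^4(1+\eta)^2}{4\pi f(\theta)}<\frac{1-\eta}{4\pi f(\theta)} .
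\]

By the theorems of Egorov and Lusin, there is a compact $E\subset\T$ with $F(E)\ge1-\eta^2$, on which $t$ is continuous and on which, for all large $n$, \eqref{eq:q} is well defined, \eqref{eq:below} holds and
\[
\max\{\chi(\theta),2\,\mathrm{KL}(\theta)\}\le\frac{(1-\eta)\varepsilon^4}{4\pi f(\theta)} .
\]
Off $E$, put $q_\theta=p_{g(\theta)}$. Since $n\varepsilon^4=N\log N$ and sectors have length $2\pi/N$,
\begin{equation}\label{eq:div}
n\int_{I_j}\chi\,dF\le\frac{1-\eta}2\log N,\qquad
n\int_{I_j}\mathrm{KL}\,dF\le\frac{1-\eta}4\log N .
\end{equation}

\paragraph{Step 2: a short band has many short sectors.}
Extend $t$ from $E$ to a positive continuous function $\tilde t\le\sup t^*$ on $\T$, and let $t_j=\inf_{I_j}\tilde t$. Call sector $j$ \emph{short} if
\[
F(E\mid I_j)\ge1-\eta\quad\text{and}\quad L_j<(\tfrac43-2\eta)\,\varepsilon t_j .
\]
Let $\mathcal S_n$ be the event that at least $\eta N$ sectors are short.

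The sectors with $F(E\mid I_j)<1-\eta$ have total mass at most $\eta$. Outside $\mathcal S_n$, the short sectors have total mass at most $2\pi\eta\max f$. Moreover,
\[
\sum_jF(I_j)t_j\to\int\tilde t\,dF\ge(1-\eta)\int t^*dF-\eta^2\sup t^* .
\]
So, for large $n$, $L\ge(1-K_1\eta)L_n^*$ outside $\mathcal S_n$, where $K_1$ does not depend on $\eta$. It suffices to prove that $\limsup\PP(\mathcal S_n)\le\beta$.

\paragraph{Step 3: a sparse perturbation cannot be detected.}
Let $J$ be a random set containing each sector independently with probability $\varpi=N^{-3/4}$. Given $J$, draw the sample with conditional density $q_\theta$ in the sectors of $J$ and $p_{g(\theta)}$ elsewhere. Denote the joint law of $J$ and the sample by $\mathbb Q$, and put
\[
W_j=\prod_{i:\,\Theta_i\in I_j}\frac{q_{\Theta_i}(Y_i)}{p_{g(\Theta_i)}(Y_i)} .
\]
The likelihood ratio of the sample under $\mathbb Q$ with respect to $\PP$ is $\prod_j(1-\varpi+\varpi W_j)$. If $J'$ is an independent copy of $J$, its second moment under $\PP$ is, by \eqref{eq:div},
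\[
\E\Big(1+\sum_{j\in J\cap J'}\int_{I_j}\chi\,dF\Big)^n
\le\big(1+\varpi^2N^{(1-\eta)/2}\big)^N\le\exp(N^{-\eta/2})\to1 .
\]
The total variation distance between the two laws of the sample therefore tends to zero.

\paragraph{Step 4: some short sector is perturbed.}
Under $\PP$, $\log W_j$ is a sum of $n$ independent terms. By \eqref{eq:div} its mean is at least $-\frac14(1-\eta)\log N$. By \eqref{eq:below}, $|\log(q_\theta/p_u)|$ is at most a constant times $|q_\theta/p_u-1|$, so its variance is $O(\log N)$, uniformly in $j$. The inequalities of Chebyshev and Markov show that all but $o_P(N)$ sectors satisfy
\[
W_j\ge N^{-1/4+\eta/8}.
\]
By Step 3 the same holds under $\mathbb Q$.

Under $\mathbb Q$ and given the sample, the events $\{j\in J\}$ are independent, with odds $\varpi W_j/(1-\varpi)$. On $\mathcal S_n$, apart from an event of vanishing probability, at least $\eta N/2$ short sectors have odds at least $N^{-1+\eta/8}$. The conditional probability that none of them is in $J$ is at most $(1+N^{-1+\eta/8})^{-\eta N/2}\to0$. Thus
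\begin{equation}\label{eq:hit}
\PP(\mathcal S_n)\le\mathbb Q(J\text{ contains a short sector})+o(1).
\end{equation}

Finally, fix $J$ and let $G$ be the corresponding family of mixing measures. In the middle term of \eqref{eq:q}, the first coordinate of the parameter is uniform on an interval of length $2\varepsilon t(\theta)$. If $j\in J$ is short, it follows that
\[
M_j(G)\ge3\alpha\Big\{F(E\mid I_j)-\frac{L_j}{2\varepsilon t_j}\Big\}>3\alpha\Big\{1-\eta-\frac23+\eta\Big\}=\alpha .
\]
By Lemma~\ref{lem:hide}, applied for each $J$, the probability on the right of \eqref{eq:hit} is at most $\beta$.\qed

\section{Proof of Theorem~\ref{th:main}\,b)}\label{ap:upper}

We use Kolmogorov's lower exponential bound (Stout, 1974, Theorem 5.2.2). For each $\zeta>0$ there are $x_0,c_0>0$ such that a sum of independent centred variables, with total variance one and each bounded by $c$, exceeds $x$ with probability at least $\exp\{-(1+\zeta)x^2/2\}$ whenever $x\ge x_0$ and $xc\le c_0$.

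\begin{proof}[Proof of Lemma~\ref{lem:mid}]
Otherwise there is a sequence of counterexamples with $N\to\infty$ and $m/\log N\to\infty$, so that $w\to0$. Along a subsequence, the variance $v$ of one summand tends to $v_0\in[0,B^2]$, and $D/w\to d\in[\frac12+2\eta,\infty]$. For fixed $0<z_0<d-\eta$, Bernstein's inequality gives, eventually,
\[
\PP(\bar S\le\eta w)\le\PP(\bar S-D\le-z_0w)\le N^{-z_0^2\sigma^2/\{v+O(w)\}} .
\]
If $v_0=0$, or if $d=\infty$ and $z_0$ is large, this is eventually below $N^{-2}$, a contradiction.

In the remaining case, $d-\eta>\max(1+\eta-d,0)$, so we can choose $\max(1+\eta-d,0)<z_1<z_0<d-\eta$. Kolmogorov's bound gives
\[
\PP\{\bar S>(1+\eta)w\}\ge\PP(\bar S-D>z_1w)\ge N^{-z_1^2\sigma^2/v_0-o(1)} .
\]
The ratio of the first probability to the second tends to zero, again a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:band}]
Condition on the pilot sample and on the sector labels of the other observations. The $\bar S_j$ are then independent, and each is an average of independent, identically distributed variables.

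\emph{Validity.} Fix a system. By Hoeffding's inequality, the right side of \eqref{eq:hoef} is at least $D_j$ in all eligible sectors, except with probability $\gamma$. Put $\pi_j=\PP\{\bar S_j>(1+\eta)w_j\}$. If \eqref{eq:short} is used in sector $j$ and is smaller than $D_j$, then that sector satisfies the hypotheses of Lemma~\ref{lem:mid}, $\bar S_j\le\eta w_j$, and no other sector raises the alarm. The probability that this happens for some $j$ is zero if $N<N_0$. Otherwise it is at most
\[
\sum_j(\gamma\pi_j+N^{-2})\prod_{l\ne j}(1-\pi_l)\le\gamma+N^{-1}\le2\gamma ,
\]
because $\sum_j\pi_j\prod_{l\ne j}(1-\pi_l)$ is the probability that exactly one sector raises the alarm.

Summing over the systems, with probability at least $1-\beta$ we have $D_j\le U_j$ for all systems and all their eligible sectors. On this event, suppose that $0<R_j<\infty$ and consider the system that attains the minimum. Since $R_j\le\rho$, \eqref{eq:D} gives
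\[
M_j=\E\big[\min\{(\hat g_1-g_1)^2(\Theta)/R_j^2,1\}\mid\Theta\in I_j\big]\le D_j/R_j^2\le\alpha .
\]
If $R_j=0$, then $D_j=0$ and $M_j=0$. If $R_j=\infty$, then $M_j=0$. This proves \eqref{eq:valid}.

\emph{Length.} Since $n_1=o(n)$, \eqref{eq:counts} holds for the remaining observations. We may therefore work on conditioning events, of probability tending to one, on which $\sup|\hat g-g|=o(\varepsilon_n)$ and $m_j=\{1+o(1)\}nF(I_j)$ uniformly in $j$.

Fix a system. Uniformly over its eligible sectors, $w_j$ has exact order $\varepsilon_n^2$, $D_j=o(w_j)$ by \eqref{eq:mean}, and the summands have variance at most $\sigma^2$ by \eqref{eq:var}. For each fixed $z>0$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\PP(\bar S_j>zw_j)\le N^{-z^2+o(1)} .
\end{equation}
Taking $z=1+\eta$ shows that, with probability tending to one, there is no alarm. In that case $R_j^{(\ell)}=O(\varepsilon_n)$ in every eligible sector. Finitely many sets $O$ cover $g(\T)$, and for large $n$ every sector is eligible for one of the corresponding systems. Hence $\max_jR_j\le K_2\varepsilon_n$ with probability tending to one, for a constant $K_2$.

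Now fix $\theta$, and let $j$ be its sector. Take rationals $\sigma>1/\tau(g(\theta))$ and $\eta\in(0,1)$, and a system with these values and with $g(\theta)\in O$. By \eqref{eq:bern} with $z=\eta$, rule \eqref{eq:short} applies in sector $j$ with probability tending to one. In that case
\[
R_j^4\le\frac{(\frac12+2\eta)^2}{\alpha^2}\,\frac{2\sigma^2\log N}{m_j}
=\{1+o(1)\}\frac{(1+4\eta)^2\sigma^2}{4\pi f(\theta)\alpha^2}\,\varepsilon_n^4 .
\]
As $\sigma$ and $\eta$ are arbitrary, $\max\{R_j/\varepsilon_n-t^*(\theta),0\}\to0$ in probability for each $\theta$. On the event $\max_jR_j\le K_2\varepsilon_n$ these variables are uniformly bounded. Fubini's theorem and dominated convergence then give $L\le\{1+o_P(1)\}L_n^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}\,b)]
It remains to construct a pilot satisfying \eqref{eq:pilot}. We use a minimum distance estimator.

Fix $u$. The map $\Psi$ in the proof of Lemma~\ref{lem:stat} is bi-Lipschitz on a ball around $u$ of some radius $r\le1$. For $v$ near $u$ and $a$ outside this ball, $\E_aT^*-\E_vT^*\ge r^2/2$. Cover $A$ by countably many such neighbourhoods of points $u$. List the associated statistics $T^*$ and the coordinates of $S$ as $S_1,S_2,\dots$, rescaled so that $|S_i|\le1$, and put
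\[
d(P,Q)=\sum_i2^{-i}\Big|\int S_i\,d(P-Q)\Big| .
\]
For each compact subset of $A$ there is $c>0$ such that
\begin{equation}\label{eq:dist}
d(P_a,P_v)\ge c\min\{|a-v|,1\}
\end{equation}
for all $v$ in that subset and all $a\in A$.

Divide $\T$ into $H=\lceil n^{1/2}/\log^3(n+2)\rceil$ equal arcs. On each arc, let $\hat P$ be the empirical law of the pilot responses. Let $\hat g$ be the first point of a fixed dense sequence in $A$ that minimizes $d(P_a,\hat P)$ to within $1/n$, with a fixed value on empty arcs.

At a regular pair, with probability tending to one, every arc contains at least a constant times $n^{1/2}\log^2n$ pilot observations. Given that an arc contains $m$ of them, the distance $d$ between $\hat P$ and its expectation has mean at most $m^{-1/2}$. It changes by at most $2/m$ when one observation changes. By the bounded differences inequality, its maximum over the arcs is $O_P\{n^{-1/4}(\log n)^{-1/2}\}$.

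If $g$ is H\"older with exponent $s>1/2$, the expectation of $\hat P$ is within $O(H^{-s})=o(n^{-1/4})$ of $P_{g(\theta)}$, uniformly over the arcs and over $\theta$ in each arc. By \eqref{eq:dist}, $\sup|\hat g-g|=o_P(n^{-1/4})$, which implies \eqref{eq:pilot}.
\end{proof}

\section{Proof of Proposition~\ref{prop:cases}}\label{ap:cases}

\paragraph{Statement a).}
Condition C1 holds because $X$ has a nonsingular covariance matrix and a finite moment generating function near zero. For C2, put $\delta=\vartheta(a)-\vartheta(u)$. Since $\vartheta^{-1}$ is locally Lipschitz, it suffices to find a bounded $T$ with $\E_uT=0$ and $\E_aT$ at least a positive multiple of $\min\{|\delta|^2,1\}$.

Let $x_0$ be a point of the support of $X$ in the interior of the convex support. Consider the densities $\omega$, relative to $P_u$, that are bounded and bounded away from zero. Their means $\E_u(\omega X)$ form a convex set whose closure contains the support, so this set contains a simplex with $x_0$ in its interior. Taking convex combinations, there is $c>0$ such that each $\bar x$ near $x_0$ equals $\E_u(\omega X)$ for a density with $c\le\omega\le1/c$. By compactness of the unit sphere, after decreasing $c$ we also have $P_u\{z^\top(X-\bar x)\ge c\}\ge c$ for all unit vectors $z$ and all $\bar x$ near $x_0$.

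For small $r$, let $\mathcal A=\{|X-x_0|\le r\}$ and $\bar x=\E_u(X\mid\mathcal A)$, and choose $\omega$ as above. Put
\[
\Lambda_1=\E_u\big\{\omega e^{\delta^\top(X-\bar x)}\big\},\qquad
\Lambda_0=\E_u\big\{e^{\delta^\top(X-\bar x)}\mid\mathcal A\big\}.
\]
In both expectations $X-\bar x$ is centred, and on $\mathcal A$ it is bounded by $2r$. Hence, for $2r\le c$,
\[
\Lambda_1-1\ge c^2\big(e^{c|\delta|}-1-c|\delta|\big),\qquad
\Lambda_0-1\le\cosh(2r|\delta|)-1\le\frac{4r^2}{c^2}\big(e^{c|\delta|}-1-c|\delta|\big).
\]
For $r$ small enough, $\Lambda_1-\Lambda_0\ge(\Lambda_1-1)/2$ for all $\delta$. The bounded statistic $T=\omega-1_{\mathcal A}/P_u(\mathcal A)$ has $\E_uT=0$ and
\[
\E_aT=\frac{\Lambda_1-\Lambda_0}{\E_ue^{\delta^\top(X-\bar x)}}\ge\frac c2\Big(1-\frac1{\Lambda_1}\Big).
\]
Since $\Lambda_1\ge1+c^4|\delta|^2/2$, this is the required bound.

\paragraph{Statement b).}
With two support points, $P_u$ is a mixture of two members with parameters on either side of $u$. With three or more, statement a) applies.

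By the chain rule it suffices to compute $\tau$ in the natural parameter. Let $Q$ be the monic quadratic orthogonal to $1$ and $X$ in $L^2(P_u)$. Then $\|Q\|_u^2=\kappa_4+2\kappa_2^2-\kappa_3^2/\kappa_2$. A statistic satisfying \eqref{eq:tau} is orthogonal to $1$ and $X$, so the second derivative of $\E_aT$ at $u$ is $\E_u(TQ)\le\|Q\|_u$. Thus $\tau(u)\le\|Q\|_u/2$.

For the reverse inequality we use a sign-change argument, as in Shaked (1980). Let $\omega_i(x)=(1+x^2/i)^{-1}$, and let $Q_i$ be the monic quadratic orthogonal to $1$ and $X$ in $L^2(\omega_iP_u)$. The statistics $T_i=\omega_iQ_i$ are bounded and converge to $Q$ in $L^2(P_u)$. The polynomial $Q_i$ has two distinct real roots. By convexity, $e^{\delta x}$ minus its linear interpolant at these roots has the sign of $Q_i(x)$. Therefore $\E_u(T_ie^{\delta X})\ge0$, that is, $\E_aT_i\ge0$ for all $a$. Using $T_i/\|T_i\|_u$ in \eqref{eq:tau} and letting $i\to\infty$ gives $\tau(u)\ge\|Q\|_u/2$.

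\paragraph{Location families.}
Let $\varphi$ be the characteristic function of $Y-a$ under $P_a$, and choose $r>0$ such that $\varphi$ has no zero on $[-r,r]$. Following the Fourier device of Jin (2008), put
\[
T(y)=\int_{-r}^r\operatorname{Re}\Big\{1-\frac{e^{\mathrm iz(y-u)}}{\varphi(z)}\Big\}\,dz .
\]
This statistic is bounded, and $\E_aT=\int_{-r}^r[1-\cos\{z(a-u)\}]\,dz$. The integral vanishes at $a=u$ and is at least a positive multiple of $\min\{(a-u)^2,1\}$.\qed

\end{document}
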